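# A DARMOIS–SKITOVICH THEOREM FOR LATENT ALLOCATION MODELS WITH LINEARLY INDEPENDENT RANDOM CONTEXTS

Claude

*Autonomous unpublished manuscript*

In a latent allocation model with burstiness, each sample has its own context weights and its own version of every context. This article places no parametric form on either. It assumes that every context varies between samples, that the contexts span unknown but linearly independent subspaces, and that the weights are linearly independent random variables. Two such models with the same sampling distribution are shown to have a common refinement, and a context of one can partly overlap a context of the other only through a Dirichlet distribution. Consequently, if the contexts are indecomposable and none is a Beta-weighted average of two independent parts, then their number, their distributions and the distribution of the weights are identifiable within this class. Neither anchor features nor nearly pure samples are needed. With three or more contexts, the Beta condition is also necessary for identifiability under every weight distribution. Under the same conditions, samples of a finite length, which depends on the true model, identify the number of contexts and their means. A hierarchical prior that depends on the size of the collection is then consistent for them.

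*AMS subject classifications:* Primary 62F15, 62E10; secondary 62H25.

*Keywords and phrases:* Latent Allocation, Identifiability, Dirichlet Distribution, Neutrality, Consistency.

## 1. Introduction.

A latent allocation model (Blei et al., 2003) describes a sample of discrete features, such as the words of a document, as a mixture of $T$ contexts, such as its topics. In the version of Doyle and Elkan (2009), each sample draws its own weights $\nu_j$ and its own feature distribution $\beta_j$ for each context. A long sample reveals only the proportions $\gamma=\sum_j\nu_j\beta_j$. What a collection can say about the contexts is therefore whatever the distribution of $\gamma$ says about them.

Womack, Moreno and Casella (n.d.) derive this model from two applications of de Finetti's theorem, and then give $\nu$ a Dirichlet$(a)$ distribution and $\beta_j$ a Dirichlet$(\alpha_j)$ distribution. Their hierarchical priors consistently select contexts from a known list when $a_j=\sum_k\alpha_{j,k}$. This balance condition makes $\gamma$ itself Dirichlet, by their Lemma 2. They ask what happens without it, and whether contexts can be recovered without specifying $a$. Behind both questions lies a more basic one: can the independence of the contexts identify them when the Dirichlet assumptions are removed altogether?

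For contexts that do not vary between samples, the answer is no, since any larger simplex containing the support of $\gamma$ explains the data equally well. Existing results therefore add one of three kinds of assumption:

- anchor features (Arora et al., 2012);
- weights or contexts that are well spread toward the boundary of the simplex (Nguyen, 2015; Huang et al., 2016; Chen et al., 2023);
- Dirichlet weights (Anandkumar et al., 2012; Do et al., 2025).

It is shown here that independent variation of the contexts, however small, can replace these assumptions. The setting is that of *regular* models, in which every context varies, the contexts span linearly independent subspaces, and the weights are linearly independent. The subspaces are unknown, and every context may use every feature. Within this class there are only two sources of ambiguity. A context may itself be a latent allocation model, or Dirichlet weights may be regrouped as in Lemma 2 of Womack et al. Thus the identity on which their analysis rests is the only nontrivial obstruction to identifiability. The subspace condition is a real restriction, and it excludes Dirichlet contexts with overlapping feature sets.

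The closest analogue is the Darmois–Skitovich theorem, which singles out the normal distribution as the obstruction to independent component analysis (Comon, 1994). Theis (2006) treats independent subspaces, and Mesters and Zwiernik (2024) allow some dependence between components. On the Dirichlet side, characterizations through independence of proportions are due to Darroch and Ratcliff (1971), Geiger and Heckerman (1997), Bobecka and Wesołowski (2007), and Sakowicz and Wesołowski (2014). These concern partitions of a known set of coordinates, and the moment recursion in Section 3.2 follows the method of the last two papers. The new step is to show that two decompositions into unknown subspaces must be partitions of a common set of coordinates.

Section 2 specifies the model. Section 3 proves the characterization and the identifiability theorem. Section 4 treats collections of samples of fixed length. Open questions are collected in Section 5, and two technical proofs are deferred to the Supplemental Materials.

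## 2. Likelihood and Model Specifications.

**2.1. Likelihood Specification.** Let $\Delta$ be the probability simplex in $\mathbb R^V$. Write $|x|=\sum_v x_v$ for the signed sum of the coordinates of $x$, and $\|x\|$ for a norm. Each sample is generated by drawing $\nu\sim G$ and $\beta_1\sim F_1,\dots,\beta_T\sim F_T$ independently, and then

$$z_i\mid\nu\sim\text{Multinomial}(1,\nu),\qquad w_i\mid z_i,\beta\sim\text{Multinomial}(1,\beta_{z_i}).$$

Here $G$ is any distribution on the simplex in $\mathbb R^T$, and the $F_j$ are any distributions on $\Delta$. The features $w_i$ are conditionally independent draws from

$$\gamma=\sum_{j=1}^T\nu_j\beta_j. \tag{1}$$

The distribution $q_n$ of a sample of length $n$ is thus equivalent to the moments of $\gamma$ up to order $n$. The list $(G;F_1,\dots,F_T)$ is called a *representation* of the distribution of $\gamma$.

**2.2. Regular Representations.** Let $U_j$ be the linear span of the support of $F_j$. Put $d_j=\dim U_j$ and $\mu_j=\mathrm E\beta_j$.

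**Definition 1** (Regular Representation). A representation is *regular* if

1. no $F_j$ is a point mass, that is, every $d_j\ge2$;
2. the subspaces $U_1,\dots,U_T$ are linearly independent;
3. the matrix $\mathrm E\nu\nu^\top$ is nonsingular.

Condition 2 holds, for example, when each topic is a random mixture of its own subtopics and all the subtopics are linearly independent. Condition 3 allows $G$ to charge faces of the simplex, or to be concentrated near a single interior point.

Under Condition 2, let $\rho_j$ be the projection of $\bigoplus_kU_k$ onto $U_j$. Then $\rho_j\gamma=\nu_j\beta_j$ and $|\rho_j\gamma|=\nu_j$. A regular representation is therefore determined by its subspaces and the distribution of $\gamma$.

Let $U$ be the span of the support of $\gamma$. It is the range of $\mathrm E\gamma\gamma^\top$, so it is determined by $q_2$.

**Proposition 1** (Dimension Criterion). *Every representation has $\dim U\le\sum_jd_j$, with equality if and only if Conditions 2 and 3 hold.*

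*Proof.* Since $U\subset\sum_jU_j$, the inequality holds and equality forces Condition 2. Equality also forces Condition 3, because a relation $\sum_jc_j\nu_j=0$ makes the functional $\sum_jc_j|\rho_j\cdot|$ vanish on $U$.

Conversely, assume both conditions, and let a linear functional $f$ satisfy $f(\gamma)=0$ almost surely. The conditional variance $\sum_j\nu_j^2\operatorname{Var}f(\beta_j)$ and the conditional mean $\sum_j\nu_jf(\mu_j)$ both vanish. By Condition 3, each $f(\beta_j)$ has variance zero and mean zero. So $f$ vanishes on every $U_j$. ∎

**2.3. Two Sources of Ambiguity.** Throughout, a Dirichlet distribution has a strictly positive mean vector $p$ and a concentration $c\in[0,\infty)$. For $c>0$ it is Dirichlet$(cp)$. For $c=0$ it is the limit that puts mass $p_l$ on vertex $l$. The same convention applies to the Beta distribution.

Suppose that $D$ is Dirichlet and that $D,\zeta_1,\zeta_2,\dots$ are independent. Every partition of the indices into groups gives a representation of $\sum_lD_l\zeta_l$ with one context per group. This is because $D$ can be generated from independent Dirichlet vectors, one for the group totals and one for the proportions within each group. The operation will be called *regrouping*.

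**Definition 2** (Decomposable Contexts and Beta Splits). A distribution $F$ on $\Delta$ is *indecomposable* if it has no regular representation with two or more contexts. It has a *Beta split* if it is the distribution of $\omega\zeta_1+(1-\omega)\zeta_2$, where $\omega,\zeta_1,\zeta_2$ are independent, $\omega$ is Beta, and $\zeta_1,\zeta_2$ are random or constant probability vectors whose supports span linearly independent subspaces.

Every nonconstant $\gamma$ has a regular representation with indecomposable contexts. Start from $T=1$ and repeatedly replace a decomposable context by one of its decompositions. Proposition 1 shows that regularity is preserved, and the process stops because $T\le V/2$.

The following elementary fact is used several times.

**Lemma 1.** *Let $Z$, $Y$ and a scalar $s=s(Y)$ be bounded, with $s$ not almost surely zero. Suppose that for each homogeneous polynomial $h$ of degree $k\ge1$ there is a constant $c(h)$ such that*

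$$\mathrm E[h(Z)g(Y)]=c(h)\,\mathrm E[s^kg(Y)]$$

*for all polynomials $g$. Then $(Z,Y)$ is distributed as $(s\zeta,Y)$ for a bounded $\zeta$ independent of $Y$, and $\mathrm Eh(\zeta)=c(h)$.*

*Proof.* Polynomials are dense, so $\mathrm E[h(Z)\mid Y]=c(h)s^k$. On $\{s=0\}$ this gives $Z=0$. On $\{s\ne0\}$ the conditional distribution of $Z/s$ has compact support and moments $c(h)$, so it does not depend on $Y$. ∎

## 3. Comparison of Two Representations.

In this section $(G;F_1,\dots,F_T)$ and $(G';F'_1,\dots,F'_{T'})$ are regular representations of the same distribution. Primes mark objects belonging to the second.

**3.1. A Common Refinement.** Let $\mathcal L$ be the space of linear functionals on $U$. Let $\mathcal L_+$ be the cone of those that are nonnegative on the support of $\gamma$. This cone is closed and contains no line, so each of its elements is a finite sum of *extreme* elements, meaning nonzero elements of extreme rays.

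Regard $\nu_j=|\rho_j\cdot|$ and $1=\sum_j\nu_j$ as elements of $\mathcal L$, and define

$$\mathcal F_j=\{f:f=f\circ\rho_j\},\qquad \mathcal Y_j=\{f:f\text{ is constant on }\operatorname{supp}F_j\}.$$

Then

$$\mathcal L=\bigoplus_j\mathcal F_j,\qquad \mathcal F_j\cap\mathcal Y_j=\mathbb R\nu_j,\qquad 1\in\mathcal Y_j\ne\mathcal L. \tag{2}$$

The cone $C_j=\mathcal F_j\cap\mathcal L_+$ consists of the $f\in\mathcal F_j$ that are nonnegative on $\operatorname{supp}F_j$. It contains $\nu_j$ in its interior relative to $\mathcal F_j$. Hence the set $A_j$ of extreme elements of $C_j$ spans $\mathcal F_j$.

**Lemma 2** (Extreme Functionals). *Every element of $A_j$ is extreme in $\mathcal L_+$. Every other extreme element of $\mathcal L_+$ lies in $\mathcal Y_j$.*

*Proof.* By independence, replacing $\beta_j$ in (1) by a fixed point of $\operatorname{supp}F_j$ almost surely gives a point of the support of $\gamma$.

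For $f\in\mathcal L_+$, let $m$ be the minimum of $f$ on $\operatorname{supp}F_j$. Put $a=f\circ\rho_j-m\nu_j$ and $y=f-a$. Then $a\in C_j$ and $y\in\mathcal Y_j$. Moreover, $y(\gamma)$ is the value of $f$ after $\beta_j$ is replaced by a minimizer, so $y\in\mathcal L_+$. Thus

$$\mathcal L_+=C_j+(\mathcal Y_j\cap\mathcal L_+), \tag{3}$$

which proves the second claim.

Now let $a\in A_j$. Since $d_j\ge2$, $a$ lies on the boundary of $C_j$, and so vanishes at some $b\in\operatorname{supp}F_j$. Suppose that $a=f_1+f_2$ with $f_l\in\mathcal L_+$, and write $f_l=a_l+y_l$ as in (3). Replacing $\beta_j$ by $b$ leaves $y_l(\gamma)$ unchanged and makes $a$ vanish. All four terms are nonnegative there, so $y_1=y_2=0$. Hence $f_1,f_2\in C_j$, and both are multiples of $a$. ∎

**Proposition 2** (Common Refinement). *Put $U_{ji}=U_j\cap U_i'$. Then $U_j=\bigoplus_iU_{ji}$ and $U'_i=\bigoplus_jU_{ji}$. There is a constant $C>0$ such that the component $\gamma_{ji}$ of $\gamma$ in $U_{ji}$ almost surely satisfies*

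$$\|\gamma_{ji}\|\le C\,|\gamma_{ji}|. \tag{4}$$

*Proof.* Fix $j$ and let $\mathcal F_{ji}$ be the span of $A_j\cap A_i'$. By Lemma 2, applied to both representations, $A_i'\setminus A_j\subset\mathcal Y_j$. The sets $A'_i$ together span $\mathcal L$, so $\mathcal L=\sum_i\mathcal F_{ji}+\mathcal Y_j$. By (2), some $A_j\cap A'_i$ is nonempty, and

$$\mathcal F_j=\sum_i\mathcal F_{ji}+\mathbb R\nu_j.$$

Write each $\nu'_i$ as a finite sum of elements of $A'_i$, and let $p_i$ be the sum of those terms that belong to $A_j$. Since $\nu_i'$ is interior to $C'_i$, a positive multiple of any prescribed $a\in A_j\cap A_i'$ can be made one of the terms. Make such a choice.

Now $\sum_ip_i\in\mathcal F_j$ and $1-\sum_ip_i\in\mathcal Y_j$. By (2), $\sum_ip_i=c\nu_j$, and $c>0$. Thus $\nu_j\in\sum_i\mathcal F_{ji}$. Since $\mathcal F_{ji}\subset\mathcal F'_i$, it follows that $\mathcal F_j=\bigoplus_i\mathcal F_{ji}$. By symmetry, $\mathcal F'_i=\bigoplus_j\mathcal F_{ji}$. Therefore $\rho_j$ and $\rho_i'$ commute, which gives the two direct sums.

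The component of $\nu_j$ in $\mathcal F_{ji}$ is the functional $|\rho_j\rho'_i\cdot|$, and it equals $p_i/c$ for every choice made above. So each $a\in A_j\cap A'_i$ satisfies $0\le a(\gamma)\le C_a|\gamma_{ji}|$. These functionals span the dual of $U_{ji}$, which proves (4). ∎

**3.2. Crossing Contexts.** Say that $U_j$ and $U_i'$ *cross* if $U_{ji}\ne0$ and neither contains the other. In that case write $U=W_1\oplus W_2\oplus W_3\oplus W_4$, where

$$W_1=\bigoplus_{l\ne i}U_{jl},\qquad W_2=U_{ji},\qquad W_3=\bigoplus_{k\ne j}U_{ki},\qquad W_4=\bigoplus_{k\ne j,\ l\ne i}U_{kl}.$$

The first three spaces are nonzero. Let $\gamma_l$ be the component of $\gamma$ in $W_l$, and put $x_l=|\gamma_l|$ and $\sigma=1-x_4$.

**Theorem 1** (Crossing Forces a Dirichlet Distribution). *Suppose that $U_j$ and $U'_i$ cross in two regular representations of the same distribution. Then there are a Dirichlet vector $(D_1,D_2,D_3)$ and random probability vectors $\zeta_l\in W_l$, $l=1,2,3$, all independent of one another and of $\gamma_4$, such that*

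$$\gamma\overset d=\sigma\,(D_1\zeta_1+D_2\zeta_2+D_3\zeta_3)+\gamma_4.$$

*The context $F_j$ has a Beta split into $\zeta_1$ and $\zeta_2$, and the context $F'_i$ has a Beta split into $\zeta_2$ and $\zeta_3$.*

*Proof.* In this proof write $\nu=\nu_j=x_1+x_2$ and $\nu'=\nu'_i=x_2+x_3$. Decompose $\beta_j=b_1+b_2$ and $\beta_i'=b_2'+b_3'$ along the $W_l$, and put $\omega=|b_1|$ and $\omega'=|b_2'|$.

By (4), $x_1,x_2,x_3$ are nonnegative and none is almost surely zero. They come from nonzero functionals on different summands of $U$, so they are linearly independent random variables. Hence $\omega$ and $\omega'$ take values in $[0,1]$ and are not constant.

In the first representation, $\beta_j$ is independent of $(\nu,\gamma_3,\gamma_4)$. In the second, $\beta'_i$ is independent of $(\nu',\gamma_1,\gamma_4)$. Let $h$ and $g$ be homogeneous polynomials of degrees $k\ge0$ and $l\ge0$, let $m\ge0$ be an integer, and let $\psi$ be a bounded function of $\gamma_4$. The two representations give

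$$\mathrm E[h(\gamma_1)g(\gamma_2)x_3^m\psi]=\mathrm E[h(b_1)g(b_2)]\;\mathrm E[\nu^{k+l}x_3^m\psi], \tag{5}$$

$$\mathrm E[h(\gamma_1)g(\gamma_2)x_3^m\psi]=\mathrm E[g(b'_2)(1-\omega')^m]\;\mathrm E[h(\gamma_1)\nu'^{\,l+m}\psi]. \tag{6}$$

Put $t=\mathrm E\omega'/\mathrm E(1-\omega')$. By (6), $\mathrm E[h(\gamma_1)x_2\psi]=t\,\mathrm E[h(\gamma_1)x_3\psi]$. Evaluating both sides by (5) gives

$$\mathrm E[h(b_1)(1-\omega)]\;\mathrm E[\nu^{k+1}\psi]=t\,\mathrm E[h(b_1)]\;\mathrm E[\nu^kx_3\psi]. \tag{7}$$

With $\psi=1$, this reads

$$\mathrm E[h(b_1)(1-\omega)]=y_k\,\mathrm E[h(b_1)],\qquad y_k=\frac{t\,\mathrm E[\nu^kx_3]}{\mathrm E\nu^{k+1}}. \tag{8}$$

In particular, $\mathrm E\omega^{k+1}=(1-y_k)\mathrm E\omega^k$.

*Step 1: $\omega$ is Beta.* If $\mathrm E[\omega(1-\omega)]=0$, then $\omega$ is Beta with concentration zero, and $y_k=0$ for $k\ge1$.

Otherwise every $y_k$ lies in $(0,1)$. For $k\ge1$, (6) gives

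$$\mathrm E[x_1^{k-1}x_2^2]\;\mathrm E[\omega'(1-\omega')]=\mathrm E[x_1^{k-1}x_2x_3]\;\mathrm E\omega'^2 .$$

The right side is positive by (5) and (8). The same two equations turn this identity into

$$\frac{\mathrm E[\omega^{k-1}(1-\omega)^2]}{\mathrm E[\omega^{k-1}(1-\omega)]}=\kappa y_k,\qquad \kappa=\frac{\mathrm E\omega'^2}{t\,\mathrm E[\omega'(1-\omega')]}.$$

Here $\kappa>1$ because $\operatorname{Var}\omega'>0$. The left side equals $1-y_k(1-y_{k-1})/y_{k-1}$, so

$$\frac1{y_k}-\frac1{y_{k-1}}=\kappa-1.$$

Set $\alpha_2=1/(\kappa-1)$ and $\alpha_1=\alpha_2(1/y_0-1)$. Then $y_k=\alpha_2/(\alpha_1+\alpha_2+k)$. So $\omega$ has the moments, and hence the distribution, of Beta$(\alpha_1,\alpha_2)$.

*Step 2: the parts are independent.* Applying (8) successively to $h,\ h\,|\cdot|,\ h\,|\cdot|^2,\dots$ gives

$$\mathrm E[h(b_1)\omega^s]=\frac{\mathrm Eh(b_1)}{\mathrm E\omega^k}\,\mathrm E\omega^{k+s},\qquad s=0,1,2,\dots$$

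By Lemma 1, $(b_1,\omega)\overset d=(\omega\zeta_1,\omega)$ with $\zeta_1$ independent of $\omega$.

Next, (6) gives $\mathrm E[h(\gamma_1)g(\gamma_2)]=c(g)\,\mathrm E[h(\gamma_1)x_2^l]$, where $c(g)=\mathrm Eg(b_2')/\mathrm E\omega'^{\,l}$. Using (5) and dividing by $\mathrm E\nu^{k+l}$,

$$\mathrm E[h(b_1)g(b_2)]=c(g)\,\mathrm E[h(b_1)(1-\omega)^l].$$

Lemma 1 now applies with $Z=b_2$ and $Y=b_1$. It follows that $\beta_j\overset d=\omega\zeta_1+(1-\omega)\zeta_2$ with $\omega,\zeta_1,\zeta_2$ independent. Both $0$ and $1$ are in the support of $\omega$, so $\zeta_1$ and $\zeta_2$ take values in $\operatorname{supp}F_j\subset\Delta$. This is a Beta split.

Exchanging the two representations gives a Beta split of $F'_i$ with parts in $W_2$ and $W_3$. Call the second part $\zeta_3$. The first is distributed as $\zeta_2$, since both have the distribution of $\gamma_2/x_2$ given $x_2>0$.

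*Step 3: the weights are Dirichlet.* Take $h=|\cdot|^k$ in (7) and substitute $x_3=\sigma-\nu$. Then

$$\mathrm E[\nu^{k+1}\mid\gamma_4]=\frac{t}{t+y_k}\,\sigma\,\mathrm E[\nu^k\mid\gamma_4].$$

Given $\gamma_4$, therefore, $\nu$ is distributed as $\sigma B$, where $B\sim\text{Beta}(\alpha_1+\alpha_2,\alpha_2/t)$. If $\omega$ has concentration zero, then $B$ is instead Beta with concentration zero. Since $\omega$ is independent of $(\nu,\gamma_4)$, the conditional distribution of $(x_1,x_2,x_3)$ is that of $\sigma D$, where

$$D=(B\omega,\;B(1-\omega),\;1-B)$$

is Dirichlet.

Finally, the split of $F'_i$ shows that $\gamma_3$ is distributed as $x_3\zeta_3$ given $(x_1,x_2,x_3,\gamma_4)$. The split of $F_j$ shows that $(\gamma_1,\gamma_2)$ is distributed as $(x_1\zeta_1,x_2\zeta_2)$ given $(x_1,x_2,\gamma_3,\gamma_4)$. These conditional distributions give the stated joint distribution. ∎

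*Remark.* In Step 3, the parameter $\alpha_1+\alpha_2$ attached to the weight of context $j$ is the sum of the parameters inside that context. This is the balance condition of Womack et al., obtained here as a conclusion.

**3.3. Identifiability.** A representation is said to satisfy *Condition A* if it is regular, its contexts are indecomposable, and none of them has a Beta split.

**Theorem 2** (Identifiability for Every Weight Distribution). *Let $F_1,\dots,F_T$ be indecomposable and satisfy Conditions 1 and 2.*

*(a) Suppose that no $F_j$ has a Beta split, and let $G$ be any distribution satisfying Condition 3. In every regular representation of the resulting $\gamma$, each $U_i'$ is a sum of some of the $U_j$. In particular, $T'\le T$. If $T'=T$, or if all the $F_i'$ are indecomposable, then the two representations agree up to relabeling.*

*(b) Suppose that $T\ge3$ and some $F_j$ has a Beta split. Then for some Dirichlet $G$, the resulting $\gamma$ has a second regular representation with indecomposable contexts and different subspaces.*

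*Proof.* (a) First note that if $U_j=\bigoplus_{i\in I}U_i'$ and $I$ has at least two elements, then $F_j$ is decomposable. Indeed, $F_j$ is the distribution of $\rho_j\gamma/\nu_j$ given $\nu_j>0$. In the second representation, $\nu_j=\sum_{i\in I}\nu_i'$ and

$$\rho_j\gamma/\nu_j=\sum_{i\in I}(\nu'_i/\nu_j)\,\beta'_i .$$

The conditioning involves only the weights, so this is a representation of $F_j$. It is regular by Proposition 1.

By Theorem 1, no two subspaces cross. Proposition 2 then shows that each $U_j$ either lies in a single $U_i'$ or is a sum of at least two of them. The second case has just been excluded, so each $U'_i$ is a sum of some of the $U_j$. Each of these sums has one term if $T'=T$. By the first paragraph, the same is true if the $F'_i$ are indecomposable. The subspaces then agree, and they determine the representation.

(b) Let $\beta_1=\omega\zeta_1+(1-\omega)\zeta_2$, where $\omega$ has concentration $c$. Let $G$ be Dirichlet with uniform mean and concentration $Tc$. Then $(\nu_1\omega,\nu_1(1-\omega),\nu_2,\dots,\nu_T)$ is Dirichlet.

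Regroup $\zeta_1$ with $\beta_2$, and $\zeta_2$ with $\beta_3$. The result is regular by Proposition 1, and none of its subspaces contains $U_1$. This remains true after its contexts are refined into indecomposable ones. ∎

*Remark.* A context that varies along a line is always indecomposable. It has a Beta split only if it is a Beta distribution on a segment or has exactly two support points. So for such contexts, Condition A asks only for regularity and for non-Beta variation.

## 4. Collections of Samples of Fixed Length.

Theorem 2 concerns the whole distribution of $\gamma$, which is available only from arbitrarily long samples. This section shows that a fixed length is enough to recover the number of contexts, their subspaces and their means.

**4.1. A Finite Length Suffices.**

**Theorem 3** (Identifiability from Finite Samples). *Let a representation satisfy Condition A. There is an $n_0\ge2$, depending on the representation, with the following property. If $n\ge n_0$ and another regular representation gives the same $q_n$, then each $U'_i$ is a sum of some of the $U_j$. Thus $T'\le T$. If $T'=T$, then after relabeling $U'_j=U_j$, and $G'$ and the $F'_j$ have the same moments up to order $n$ as $G$ and the $F_j$.*

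The proof is in the Supplemental Materials. The dependence of $n_0$ on the representation cannot be removed.

**Proposition 3** (No Universal Length). *For $V\ge4$ and every $n$, there are two representations with $T=2$ that satisfy Condition A, have different subspaces, and give the same $q_n$.*

*Proof.* Take linearly independent $t_1,\dots,t_4\in\Delta$. By Gaussian quadrature, some distribution on $[0,1]$ with $n+2$ atoms shares its first $n$ moments with the uniform distribution. Let $\omega_1,\omega_2$ be independent draws from it, and put

$$\beta_1=\omega_1t_1+(1-\omega_1)t_2,\qquad \beta_2=\omega_2t_3+(1-\omega_2)t_4,\qquad \nu_1\sim\text{Beta}(2,2).$$

Condition A holds. Up to order $n$, the moments of $\gamma$ are those of $\sum_lD_lt_l$ with $D\sim\text{Dirichlet}(1,1,1,1)$. Exchanging $t_2$ and $t_3$ therefore changes the subspaces but not $q_n$. ∎

**4.2. Consistency for a Hierarchical Prior.** Suppose that $S$ independent samples of length $n$ are observed. As in Womack et al., the prior first chooses the structure of the model and then its distributions.

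A structure is a list $\mathbf d=(d_1,\dots,d_T)$ of integers $d_j\ge2$ with total $d_+\le V$. Its prior probability is

$$\pi(\mathbf d)\propto\exp\{-(\log S)^2(Vd_+-T)\}. \tag{9}$$

This favors a small total dimension first, and then a fine decomposition.

Given $\mathbf d$, the distribution $G$ is drawn from a Dirichlet process with total mass one and uniform base measure. Independently for each $j$, $d_j$ vectors are drawn uniformly from $\Delta$. Then $F_j$ is drawn from a Dirichlet process with total mass one whose base measure is uniform on the intersection of their span with $\Delta$. No list of contexts and no parameter $a$ has to be supplied.

**Lemma 3** (Prior Mass). *Let $q_n^0$ come from a regular representation with structure $\mathbf d$. There is a constant $C$ such that $\pi(\|q_n-q_n^0\|\le\epsilon\mid\mathbf d)\ge\epsilon^C$ for all small $\epsilon$.*

This lemma is proved in the Supplemental Materials.

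**Theorem 4** (Posterior Consistency). *Let the true representation satisfy Condition A, and fix $n\ge n_0$ and $\epsilon>0$. Consider the event that $T$ is the true number of contexts and that, after relabeling, all moments of order at most $n$ of $G,F_1,\dots,F_T$ differ from their true values by less than $\epsilon$. Almost surely, the posterior probability of this event tends to one as $S\to\infty$.*

*Proof.* Mark true values by a superscript $0$. Call $Vd_+-T$ the score of a structure. Let $m_{\mathbf d}$ be the marginal likelihood of $\mathbf d$ divided by the true likelihood. All statements below hold almost surely for large $S$.

If $\|q_n-q_n^0\|\le1/S$, the likelihood ratio is at least $(1-C/S)^S$, because the sample space is finite. Lemma 3 therefore gives $m_{\mathbf d^0}\ge S^{-C'}$.

Since $\mathrm Em_{\mathbf d}\le1$, Markov's inequality and the Borel–Cantelli lemma give $m_{\mathbf d}\le S^2$ for each of the finitely many structures. By (9), the structures whose score exceeds the true score have posterior probability tending to zero.

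For each remaining structure, the set of representations with $\dim U_j\le d_j$ is weakly compact. Let $\mathcal B$ be the compact set of all such structures and representations for which the event in the theorem fails.

No point of $\mathcal B$ has $q_n=q_n^0$. To see this, note that its score forces $d_+\le d_+^0$. Equality of the $q_n$ would give $\dim U=d_+^0$. By Proposition 1, the representation would then be regular with $d_+=d_+^0$. Its score would force $T\ge T^0$, and Theorem 3 would place it outside $\mathcal B$.

By compactness, $q_n$ is bounded away from $q_n^0$ on $\mathcal B$. If $\hat q$ is the empirical distribution of the samples, the likelihood ratio equals

$$\exp\{S[\mathrm{KL}(\hat q\,\|\,q_n^0)-\mathrm{KL}(\hat q\,\|\,q_n)]\}.$$

Since $\hat q\to q_n^0$, Pinsker's inequality bounds this by $e^{-cS}$ uniformly on $\mathcal B$, for some $c>0$. Ratios of the prior weights (9) are at most $e^{C(\log S)^2}$, so the posterior probability of $\mathcal B$ tends to zero. ∎

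## 5. Conclusion.

Among regular latent allocation models, the Dirichlet distribution plays the role that the normal distribution plays in independent component analysis. Two representations always have a common refinement, and they can cross only by regrouping Dirichlet weights. Under Condition A, the number of contexts and all the distributions in the model are identifiable without a parametric assumption. The number of contexts and their means can then be learned from samples of a fixed length.

Several questions remain. The length $n_0$ is not explicit, and no convergence rate or efficient algorithm is given. The prior (9) depends on $S$, and a fixed prior that is consistent at every model satisfying Condition A would be preferable. Finally, Condition 2 might be weakened to the requirement that the weights be linear functions of $\gamma$, which would let contexts vary in shared directions. The row and column totals of a Dirichlet table already give two representations in that class. Whether every crossing there has a Dirichlet origin is open.

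## Supplemental Materials.

**Proof of Theorem 3.**

*Proof.* The statement about moments follows from the statement about subspaces. This is because $\nu_j=|\rho_j\gamma|$, and $\mathrm Eh(\beta_j)=\mathrm Eh(\rho_j\gamma)/\mathrm E\nu_j^k$ for $h$ homogeneous of degree $k$.

Suppose that the statement about subspaces fails. Then, for arbitrarily large $n$, there is a regular representation $\mathcal R_n$ that gives the true $q_n$ and whose subspaces are not all sums of the $U_j$. Pass to a subsequence along which the structure is constant and the distributions converge weakly to a representation $\mathcal R_\infty$.

The limit gives the true distribution of $\gamma$. Dimensions cannot increase in the limit, and by Proposition 1 they cannot decrease. So $\mathcal R_\infty$ is regular, and by Theorem 2 its subspaces are sums of the $U_j$. The subspaces of $\mathcal R_n$ are ranges of convergent second moment matrices whose rank is preserved in the limit. Hence these subspaces and their projections converge to those of $\mathcal R_\infty$.

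It suffices to show that they are equal for large $n$. Fix one context. Write $\rho_n$, $\mu_n$ and $\nu_n=|\rho_n\cdot|$ for its projection, mean and weight functional in $\mathcal R_n$, and write $\rho,\mu,\nu$ for their limits. From now on, $\gamma$ has the true distribution and $K$ is the convex hull of its support.

*Step 1: the factorization holds at all orders.* For a linear map $P$ of $U$, consider the equations

$$\mathrm E[h(P\gamma)g(\gamma-P\gamma)]\;\mathrm E\big[|P\gamma|^{2k}\big]=\mathrm E\big[h(P\gamma)|P\gamma|^k\big]\;\mathrm E\big[|P\gamma|^kg(\gamma-P\gamma)\big], \tag{10}$$

where $h$ is homogeneous of degree $k$ and $g$ is a polynomial. Each is a polynomial equation in the entries of $P$ that involves finitely many moments of $\gamma$. So each is satisfied by $\rho_n$ for large $n$. By Hilbert's basis theorem, finitely many of these equations imply all the others. Thus $\rho_n$ satisfies all of (10) for large $n$.

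Put $Y_n=\gamma-\rho_n\gamma$, so that $\nu_n(\gamma)=1-|Y_n|$. Lemma 1 gives

$$\gamma\overset d=Y_n+(1-|Y_n|)\,\tilde\beta_n, \tag{11}$$

where $\tilde\beta_n$ is bounded, is independent of $Y_n$, lies in the range of $\rho_n$, and has $|\tilde\beta_n|=1$. Its mean and covariance are those of the chosen context of $\mathcal R_n$. The weight $\nu_n(\gamma)$ is not known to be nonnegative, so Theorem 2 cannot be applied to (11).

*Step 2: maps preserving $K$.* By (11), for every $b$ in the convex hull of $\operatorname{supp}\tilde\beta_n$, the linear map

$$\Phi_{n,b}(x)=x-\rho_nx+\nu_n(x)\,b$$

sends $K$ into $K$. Evaluating at a point of $K$ where $\nu>0$ shows that the $\tilde\beta_n$ are uniformly bounded.

Give $U$ the inner product for which $\mathrm E\gamma\gamma^\top$ is the identity. The map $Q_n=\Phi_{n,\mu_n}$ is a projection with kernel

$$H_n=\{x\in\operatorname{range}\rho_n:|x|=0\}.$$

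It is orthogonal, because (11) gives $\mathrm E[Q_n\gamma\,(\gamma-Q_n\gamma)^\top]=0$. The $Q_n$ converge to the corresponding projection $Q$ for $\mathcal R_\infty$. Its kernel is denoted by $H$, and $QK\subset K$.

A centered real variable $Z\ge-R$ with largest value $M$ satisfies $RM\ge\operatorname{Var}Z$, since $\mathrm E[(M-Z)(Z+R)]\ge0$. The covariances of the $\tilde\beta_n$ converge to a matrix that is positive definite on $H$. Hence there is an $r>0$ such that, for large $n$, the convex hull of $\operatorname{supp}(\tilde\beta_n-\mu_n)$ contains the ball of radius $r$ in $H_n$.

*Step 3: the directions of variation agree.* Let $\epsilon_n=\|Q(I-Q_n)\|$, which tends to zero. Suppose that $\epsilon_n>0$ infinitely often. Along a subsequence, choose unit vectors $e_n\in H_n$ such that $Qe_n=\epsilon_nu_n$, where $\|u_n\|=1$ and $u_n\to u$.

For $s=\pm r$, the map $Q\,\Phi_{n,\mu_n+se_n}$ sends $QK$ into itself. Since $\|Q(I-Q_n)Q\|=\epsilon_n^2$, its restriction to the range of $Q$ is

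$$I+\epsilon_nsN+o(\epsilon_n),\qquad Nx=\nu(x)\,u.$$

Raise this map to the power $\lfloor\tau/\epsilon_n\rfloor$, where $\tau>0$, and let $n\to\infty$. It follows that $\exp(\tau sN)$ sends $QK$ into itself.

The set $QK$ is compact and spans the range of $Q$. Both signs of $s$ are allowed, so the group $\{\exp(\tau N):\tau\in\mathbb R\}$ is bounded. But $N\ne0$, because $\nu\circ Q=\nu$. With $\lambda=\nu(u)$, the exponential equals $I+\lambda^{-1}(e^{\tau\lambda}-1)N$ if $\lambda\ne0$, and $I+\tau N$ if $\lambda=0$. It is unbounded in both cases, which is a contradiction.

Hence $\epsilon_n=0$ for large $n$. Since the dimensions agree, $H_n=H$ and $Q_n=Q$.

*Step 4: the weights and means agree.* Computing $\mathrm E[\|\gamma-Q\gamma\|^2\mid Q\gamma]$ from (11) and from $\mathcal R_\infty$ gives $\nu_n^2=k_n^2\nu^2$ on the support of $\gamma$, for constants $k_n\to1$. Choose a basis of $U$ from this support. Since $\nu_n\to\nu$, one has $\nu_n=k_n\nu$ at each basis vector for large $n$, and hence on all of $U$.

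Now restore the context index $i$. From $\sum_ik_{n,i}\nu_i=1=\sum_i\nu_i$ and Condition 3, every $k_{n,i}=1$. So $\mathcal R_n$ and $\mathcal R_\infty$ have the same weight functionals. In both representations the means solve the nonsingular system

$$\mathrm E[\gamma\,\nu_l]=\sum_i\mu_i\,\mathrm E[\nu_i\nu_l],$$

so the means agree. Each subspace is spanned by its mean and its directions of variation. The subspaces of $\mathcal R_n$ and $\mathcal R_\infty$ therefore agree for large $n$, contradicting the choice of $\mathcal R_n$. ∎

**Proof of Lemma 3.**

*Proof.* The argument is the usual small ball estimate for a Dirichlet process (see Ghosal et al., 2000). The constant $C$ may change from line to line. Since $q_n$ is a polynomial in the moments of order at most $n$ of $G$ and the $F_j$, it suffices to bring these moments within $O(\epsilon)$ of their true values.

By Carathéodory's theorem, the true $F_j$ shares these moments with a distribution on finitely many points $b_1,\dots,b_N$ of its support. Choose a basis $t_1,\dots,t_{d_j}\in\Delta$ of $U_j$, and write $b_k=\sum_lr_{kl}t_l$, so that $\sum_lr_{kl}=1$. Let $u$ be the center of $\Delta$, and let $\delta>0$ be a small constant.

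With prior probability at least $\epsilon^C$, the drawn vectors $t_l'$ lie within $\delta\epsilon$ of $(1-\epsilon)t_l+\epsilon u$. On this event, define

$$B_k=\Big\{\sum_lr_lt'_l:\ \sum_lr_l=1,\ \|r-r_k\|\le\delta\epsilon\Big\}.$$

For small $\epsilon$, these sets are disjoint, lie in $\Delta$, and lie within $O(\epsilon)$ of the $b_k$. Each of them, and the complement of their union, has base measure at least $\epsilon^C$.

The masses that $F_j$ gives to these $N+1$ sets are Dirichlet, with parameters $a_k\ge\epsilon^C$ that sum to one. Their density is at least $\prod_ka_k$, since $\Gamma(a)\le1/a$ for $a\le1$. So with probability at least $\epsilon^C$, they are within $\epsilon$ of the weights of the $b_k$ and of zero for the complement. The moments of $F_j$ are then within $O(\epsilon)$ of their true values.

The same argument applies to $G$, with no subspace to choose. Independence completes the proof. ∎

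## References.

Anandkumar, A., Foster, D., Hsu, D., Kakade, S., and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *Advances in Neural Information Processing Systems*, 25.

Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models: going beyond SVD. *IEEE Symposium on Foundations of Computer Science*.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3.

Bobecka, K. and Wesołowski, J. (2007). The Dirichlet distribution and process through neutralities. *Journal of Theoretical Probability*, 20.

Chen, Y., He, S., Yang, Y., and Liang, F. (2023). Learning topic models: identifiability and finite-sample analysis. *Journal of the American Statistical Association*, 118.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36.

Darroch, J. and Ratcliff, D. (1971). A characterization of the Dirichlet distribution. *Journal of the American Statistical Association*, 66.

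Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. *International Conference on Machine Learning*.

Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *The Annals of Statistics*, 25.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28.

Huang, K., Fu, X., and Sidiropoulos, N. (2016). Anchor-free correlated topic modeling: identifiability and algorithm. *Advances in Neural Information Processing Systems*, 29.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *The Annals of Statistics*, 52.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21.

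Sakowicz, A. and Wesołowski, J. (2014). Dirichlet distribution through neutralities with respect to two partitions. *Journal of Multivariate Analysis*, 129.

Theis, F. (2006). Towards a general independent subspace analysis. *Advances in Neural Information Processing Systems*, 19.

Womack, A., Moreno, E., and Casella, G. (n.d.). Consistency in latent allocation models. Manuscript, University of Florida and Universidad de Granada.
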